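\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\src}{\mathrm{src}}
\newcommand{\tar}{\mathrm{tar}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\allowdisplaybreaks

\title{Hybrid Transfer Reinforcement Learning with Separable Shift:\\ Minimax Sample Complexity With or Without Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data from a related environment save online interaction only if the learner can find out where that environment differs from its own. \citet{qu} studied this problem when the two transition kernels agree outside an unknown set $\B$ of state-action pairs and are at least $\beta$ apart on $\B$. Assuming that every pair can be reached with a known probability $\sigma$, they learn an $\eps$-optimal policy from $\tO(H^3|\B|/\eps^2+H^2S^2A/(\sigma\beta)^2)$ online samples. We show that, given enough source data, the minimax sample complexity is
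\[
\frac{H^3|\B|}{\eps^2}+SA\cdot\min\Big\{\frac{H^3}{\eps^2},\ \frac{H^2S^{1/4}}{\beta\eps},\ \frac{H\sqrt S}{\sigma\beta^2}\Big\}
\]
up to logarithmic factors, for all $\eps\le1$. The last entry lowers the cost of locating the shift by a factor $H\sqrt S/\sigma$. The middle entry shows that transfer helps without any reachability assumption. Our algorithm needs neither $\sigma$ nor $|\B|$, and our lower bound holds even if the source kernel is known.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Interaction is often the most expensive part of reinforcement learning (RL), while logs from a simulator or from an older version of the same system are cheap. Such logs describe the wrong dynamics, but the error may be local: a few actions behave differently and the rest are unchanged. One would like to pay only for what has changed.

\citet{qu} formalized this as \emph{hybrid transfer RL} (HTRL). They proved that source data are useless in the worst case when shifts can be arbitrarily small. They then gave an algorithm, HySRL, for shifts that are either zero or at least $\beta$ in total variation. HySRL first estimates the entire target kernel to find the shifted pairs, and afterwards learns those pairs alone. Its first stage needs every pair to be reachable with probability $\sigma$, and costs $\tO(H^2S^2A/(\sigma\beta)^2)$ samples. A single state that is hard to reach can therefore erase the guaranteed gain, even if no good policy ever visits it. Their lower bound does not say whether any of this cost is necessary. We ask:
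\begin{quote}\itshape
What is the exact price of not knowing where a separable shift lies, and is reachability needed at all?
\end{quote}

\paragraph{Contributions.} Up to logarithmic factors, the price is
\begin{equation}\label{eq:Phi}
\Phi\triangleq SA\cdot\min\Big\{\frac{H^3}{\eps^2},\ \frac{H^2S^{1/4}}{\beta\eps},\ \frac{H\sqrt S}{\sigma\beta^2}\Big\},
\end{equation}
where the last entry is $+\infty$ if $\sigma=0$.
\begin{itemize}
\item We prove a lower bound of $\Omega(H^3|\B|/\eps^2+\Phi)$ for separable shifts (Theorem~\ref{thm:lower}).
\item We design an algorithm, HyCVI, that attains this bound given $\widetilde\Omega(H^3/\eps^2+H^2S/\eps)$ source samples per pair (Theorem~\ref{thm:upper}). With only $\widetilde\Omega(H^3/\eps^2+S)$ source samples it pays an additional $\tO(H^3SA/\eps)$, which we do not show to be necessary. Under the hypotheses of \citet{qu}, its guarantee is never worse than theirs, up to logarithmic factors.
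\end{itemize}
For example, let $H$, $\beta$ and $|\B|$ be constants and assume nothing about reachability. For small $\eps$ the complexity is then $\widetilde\Theta(1/\eps^2+S^{5/4}A/\eps)$, whereas the earlier guarantee is $\tO(SA/\eps^2)$.

\subsection{Related work}

\paragraph{Hybrid RL with dynamics shifts.} Hybrid RL without shift was studied by \citet{xie}. The closest work to ours is \citet{qu}, whose model we adopt. Following the bandit results of \citet{cheung}, \citet{wu} replace separability and reachability by \emph{upper} bounds on the shift at each pair. Their instance-independent guarantees beat the online rate only when the largest shift is small. They give no gain when a few unknown pairs shift by a constant amount, which is the case of interest here.

\paragraph{Burn-in costs in online RL.} For time-independent transitions, the regret bound of \citet{mvp} yields $\tO(H^3SA/\eps^2+H^2S^2A/\eps)$ samples, and the recent horizon-free bound of \citet{zhou} also has a second-order term that is superlinear in $S$. An $S^2A/\eps$ term would swamp the middle entry of \eqref{eq:Phi}. \citet{zcld} remove such terms for time-dependent transitions, where the leading term is larger by a factor $H$. We use their ``profile'' argument and the monotone bonuses and variance recursion of \citet{mvp}. To avoid the extra $H$ we add reference functions \citep{sidford,adv}, which we evaluate on a holdout protected by a description-length argument \citep{dwork}.

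\paragraph{Distribution testing.} Testing a distribution on $S$ points takes order $\sqrt S$ samples, while estimating it takes order $S$. We use the tester of \citet{dk} and the hard family of \citet{paninski}. \citet{wolfer} apply such testers state by state to Markov chains. Testing explains the factor $\sqrt S$ in \eqref{eq:Phi}. The middle entry requires more, namely learning well while many tests are unfinished.

\paragraph{Notation.} Let $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. For a distribution $p$ and a function $f$, we write $pf$ for the mean and $\Var_p(f)$ for the variance. $\TV$ is total variation distance. The letter $C$ denotes absolute constants that may change between lines, and $C_0,C_1,C_2$ are fixed absolute constants. The symbols $\tO$ and $\widetilde\Omega$ hide powers of $\log(2SAH/(\eps\delta))$.

\section{Hybrid Transfer RL with Separable Shift}

\paragraph{Background.} The target is an episodic Markov decision process (MDP) $(\mathcal S,\mathcal A,H,p_\tar,r,\rho)$ with $S$ states, $A$ actions and horizon $H$. Its kernel $p_\tar$ is time-independent and unknown, its reward $r(s,a)\in[0,1]$ is known, and its initial distribution $\rho$ is unknown. We write $x=(s,a)$ for a pair and $p_x=p_\tar(\cdot\mid x)$. The expected return of a policy $\pi$ is $V^\pi(\rho)$, and $V_h^\star$ is the optimal value function at step $h$. Policies may depend on the history of the episode unless we call them Markov.

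The source MDP differs from the target only in its kernel $p_\src\ne p_\tar$. For each pair $x$, the learner holds at least $n_\src$ independent draws from $p_\src(\cdot\mid x)$. It interacts with the target in whole episodes, each of which counts as $H$ samples.

\paragraph{Goal.} The learner must return a policy $\hat\pi$ that is \emph{$\eps$-optimal}, meaning $V_1^\star(\rho)-V^{\hat\pi}(\rho)\le\eps$, using few target samples.

\begin{definition}[\citealp{qu}]
The \emph{shifted region} is $\B=\{x:p_\src(\cdot\mid x)\ne p_x\}$. The shift is \emph{$\beta$-separable} if $\TV(p_\src(\cdot\mid x),p_x)\ge\beta$ for all $x\in\B$. The target is \emph{$\sigma$-reachable} if for each pair $x$ there are a policy and a step $h\in[H]$ at which that policy plays $x$ with probability at least $\sigma$.
\end{definition}
We allow $\sigma=0$, which imposes no restriction.

\paragraph{Benchmarking with HySRL.} Theorem 2 of \citet{qu} takes $\beta$ and $\sigma>0$ as inputs and assumes $n_\src\ge\widetilde\Omega(H^3/\eps^2+S/\beta^2)$. It gives the sample complexity
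\begin{equation}\label{eq:old}
\tO\Big(\min\Big\{\frac{H^3SA}{\eps^2},\ \frac{H^3|\B|}{\eps^2}+\frac{H^2S^2A}{(\sigma\beta)^2}\Big\}\Big).
\end{equation}

\section{Minimax Lower Bound for Separable Shift}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $S\ge16$, $A\ge2$, $H\ge4\log_2S$, $\eps\in(0,1]$, $\beta\in(0,1/2]$, $\sigma\in[0,1/4]$ and $b\in[SA]$. There is a source MDP with the following property. Consider any algorithm, which may know the source MDP and all these parameters. Suppose that on every $\sigma$-reachable target with $\beta$-separable shift and $1\le|\B|\le b$, with probability at least $2/3$ it stops within $K$ episodes and returns an $\eps$-optimal policy. Then
\[
HK=\Omega\big(H^3b/\eps^2+\Phi\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. To see where $S^{1/4}$ comes from, hide one shifted pair in a region that is entered with probability $\alpha$. The pair matters if it changes the chance of success by about $\eps/(\alpha H)$. The learner can notice this change directly after $(\alpha H/\eps)^2$ visits, or detect the shift by testing after $\sqrt S/\beta^2$ visits. Each visit takes $1/\alpha$ episodes, so inspecting one pair takes
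\[
\min\big\{\alpha H^2/\eps^2,\ \sqrt S/(\alpha\beta^2)\big\}
\]
episodes. The worst $\alpha$ balances the two terms and gives $HS^{1/4}/(\beta\eps)$. The constraints $\alpha\le1$ and $\alpha\gtrsim\sigma$ produce the other two entries of \eqref{eq:Phi}.

\paragraph{Comparison with earlier lower bounds.} The hard instances of \citet{qu} use shifts of size $O(\eps/H^2)$, and those of \citet{wu} are described by an upper bound on the shift. Theorem~\ref{thm:lower} applies to large shifts, and its term $\Phi$ arises from a single shifted pair.

\section{Minimax-Optimal Transfer}

\subsection{Algorithm design: HyCVI}

Hybrid Clocked Value Iteration (HyCVI, Algorithm~\ref{alg:main}) labels each pair as \emph{open} (not yet tested), \emph{shifted} or \emph{cleared}. It makes repeated calls, which we call \emph{runs}, to one optimistic routine (Algorithm~\ref{alg:run}). Set
\[
\eta=\frac{\eps}{C_0H},\qquad \ell=\Big\lceil C\log\frac{2SAH}{\eta\delta}\Big\rceil,\qquad m=\Big\lceil \frac{C\ell\sqrt S}{\beta^2}\Big\rceil,\qquad\kappa=\frac1{400}.
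\]
By Lemma~\ref{lem:test}, $m$ target samples and $C(\ell S+m)$ source samples decide whether a pair is in $\B$, with error probability at most $e^{-\ell}$.

We split the source data into $2\ell^2$ equal portions and give each run its own. A run reserves $C(\ell S+m)$ samples of each pair for testing and $n_0$ others for estimation. If there are enough data, we take
\[
n_0=\big\lceil\ell^2H\max\{\eta^{-2},S/\eta\}\big\rceil\quad\text{and set }\zeta=0.
\]
Otherwise we take $n_0=\lceil\ell^2H/\eta^2\rceil$ and set $\zeta=1$. For a run with parameter $L$ that starts with $N_{\rm o}$ open pairs, define
\begin{equation}\label{eq:Lambda}
\Lambda(b)\triangleq b/\eta+N_{\rm o}(L+m/L)+\zeta SAH.
\end{equation}

\begin{algorithm}[ht]
\caption{HyCVI}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\beta,\eps,\delta$, source data
\STATE $L\leftarrow\lceil\sqrt m\rceil$.
\IF{$L>1/\eta$}
\STATE Label every pair shifted and set $L\leftarrow1$. The source data will not be used.
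\ELSE
\STATE \emph{Search.} For $K=1,2,4,\dots$ with $K\le SAL/\eta$, make $\ell$ calls to $\textsc{Run}(0,1,K,SA)$, each starting with all pairs open. Stop at the first call that ends with no open pair and keep its labels. If there is no such call, label every pair open.
\ENDIF
\STATE \emph{Learn.} For $b=1,2,4,\dots$, make $\ell$ calls to $\textsc{Run}(r/H,L,\lceil\ell^3\Lambda(b)/\eta\rceil,b)$, each starting from the labels fixed above. Stop at the first $b$ for which no call aborts.
\STATE \emph{Select.} Play each of the $\ell$ resulting policies for $\lceil\ell/\eta^2\rceil$ episodes, and return the one with the best average return.
\end{algorithmic}
\end{algorithm}

A call $\textsc{Run}(\tilde r,L,K,b)$ receives a reward $\tilde r$ with values in $[0,1/H]$, an integer $1\le L\le1/\eta$, a number of rounds $K$, a cap $b\ge1$ and initial labels. Each round plays one policy twice, in a \emph{working} episode and in a \emph{shadow} episode. The routine has three components.

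\paragraph{Component 1: a clock that skips ahead.} The policy keeps a clock $c$ that starts at $1$. Let
\[
\mathcal T=\big\{\min(1+j\lceil H/L\rceil,\,H+1):j\in[L]\big\}.
\]
After playing $x$, the clock moves to $c^+$. If $x$ is open, $c^+$ is the least element of $\mathcal T$ above $c$. Otherwise $c^+=c+1$. In both cases $0\le c^+-c-1\le H/L$. Steps taken with $c\le H$ are \emph{active}. Once the clock reaches $H+1$, the policy plays a fixed action and its data are ignored.

An open pair is therefore followed by one of only $L$ value functions, instead of $H$. The price is a loss of at most $1/L$ in value on each of roughly $m$ visits. This trade-off is the term $L+m/L$ in \eqref{eq:Lambda}.

\paragraph{Component 2: batches, references and holdouts.} A \emph{unit} $y$ is a pair together with a label, so all statistics of a pair restart when its label changes. Open and shifted units are \emph{tracked}. Cleared units are tracked only if $\zeta=1$. Put $\lambda_y=1/L$ for open units and $\lambda_y=\eta$ for the others.

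An active step that plays a tracked unit $y$ \emph{visits the cell} $(y,c^+)$, and we call $c^+$ the \emph{level} of the cell. A unit has at most $1/\lambda_y$ cells, and an episode visits each cell at most once.

The working visits to a cell numbered $2^j,\dots,2^{j+1}-1$ form its \emph{batch} $j$, for $j\ge0$. When a batch of the cell $(y,c')$ is completed, we choose one of its visits uniformly at random. If that visit occurred in round $k'$, the value function $V^{k'}_{c'}$ of that round becomes the \emph{reference} of the batch.

Each unit also has a \emph{holdout}, and $\hat p_y$ is the empirical distribution of its first $n_y$ entries.
\begin{itemize}
\item For a cleared unit, the holdout is its $n_y=n_0$ source samples.
\item For an open or shifted unit, it lists the next states observed at the unit in shadow episodes. Let $N_y$ be the number of \emph{working} visits to $y$ so far. Then $n_y$ is the largest power of two not exceeding $N_y/4$ if $N_y\ge7\ell/\lambda_y$, and $n_y=0$ otherwise.
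\end{itemize}
If a holdout ever has fewer than $n_y$ entries, HyCVI stops and declares failure. Setting sample sizes from an independent copy of the data follows the two-fold subsampling of \citet{li}.

\paragraph{Component 3: optimistic backups.} A cell is \emph{ready} if $n_y>0$ and its last completed batch has index $j\ge1$. In that case let $g=2^j$, let $\hat q$ be the empirical distribution of next states in batch $j$, and let $u$ be the reference of batch $j-1$. Let $\theta$ be $\hat p_yu$ rounded to the nearest multiple of $1/n_y$. For $V:\mathcal S\to[0,1]$ define
\begin{equation}\label{eq:U}
U(V)=\theta+\hat q(V-u)+4\kappa\Var_{\hat q}(V-u)+4\kappa\lambda_y\Var_{\hat q}(V)+C_1\Big(\frac\ell g+\frac{\ell^2}{\lambda_yn_y}\Big).
\end{equation}
For a cell that is not ready, $U(V)=1$. For an untracked unit,
\begin{equation}\label{eq:Usrc}
U(V)=\hat p_yV+4\kappa\eta\Var_{\hat p_y}(V)+C_1\eta/H.
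\end{equation}
In round $k$ we set $V^k_{H+1}=0$ and, for $c=H,\dots,1$,
\begin{equation}\label{eq:Q}
Q^k_c(x)=\mathrm{clip}_{[0,1]}\Big(\tilde r(x)+\frac{\ind{x\text{ open}}}L+U(V^k_{c^+})\Big),\qquad V^k_c(s)=\max_aQ^k_c(s,a).
\end{equation}
Here $U$ is the backup of the current unit of $x$ at level $c^+$. The policy $\pi^k$ is greedy for $Q^k_c$ when its clock shows $c$, with ties broken in a fixed order.

\begin{algorithm}[ht]
\caption{$\textsc{Run}(\tilde r,L,K,b)$}\label{alg:run}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE Abort if more than $b$ pairs are labelled shifted.
\STATE Compute $\pi^k$ from \eqref{eq:Q}. Play one working episode and one shadow episode.
\STATE Update the counts, batches, references and holdouts.
\STATE For each open unit with $n_y\ge m$, test its first $m$ holdout entries against the source, and relabel the pair as shifted or cleared accordingly.
\ENDFOR
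\RETURN the labels, and $\pi^k$ for a uniformly random $k\in[K]$.
\end{algorithmic}
\end{algorithm}

The next lemma describes one run. It is proved in Appendix~\ref{app:upper}.

\begin{lemma}[Guarantee for one run]\label{lem:run}
Let the shift be $\beta$-separable, and consider a run made by HyCVI in which no pair of $\B$ is initially cleared. Put $\Gamma(b)=C_2(K\eta+\ell^3\Lambda(b))$, where $C_2$ does not depend on $C_0$.
\begin{enumerate}
\item[(i)] With probability at least $1-3SAe^{-\ell}$, no holdout runs short and every test is correct.
\item[(ii)] The probability that the run returns a policy that is not $4\Gamma(b)/K$-optimal for $\tilde r$ is at most $1/2$.
\item[(iii)] If the target is $\sigma$-reachable with $\sigma>0$, a search run ends with no open pair with probability at least $3/4-\Gamma(|\B|)/(\sigma K)$.
\end{enumerate}
\end{lemma}

\subsection{Theoretical guarantees: sample complexity}

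\begin{theorem}[Sample complexity of HyCVI]\label{thm:upper}
Let $\eps\in(0,1]$ and $\delta\in(0,1)$. Suppose the shift is $\beta$-separable, the target is $\sigma$-reachable for some unknown $\sigma\ge0$, and $n_\src\ge\widetilde\Omega(H^3/\eps^2+S)$. With probability at least $1-\delta$, HyCVI returns an $\eps$-optimal policy after
\begin{equation}\label{eq:new}
\tO\Big(\frac{H^3|\B|}{\eps^2}+\Phi+\zeta\,\frac{H^3SA}{\eps}\Big)
\end{equation}
target samples. Here $\zeta\in\{0,1\}$, and $\zeta=0$ if either $S\le H/\eps$ or $n_\src\ge\widetilde\Omega(H^3/\eps^2+H^2S/\eps)$.
\end{theorem}

For $\zeta=0$ this matches Theorem~\ref{thm:lower} in $S,A,H,\eps,\beta,\sigma$ and $|\B|$ simultaneously. It compares with \eqref{eq:old} as follows.
\begin{itemize}
\item \emph{It is never worse.} The hypotheses behind \eqref{eq:old} imply ours. Every term of \eqref{eq:new} is at most $H^3SA/\eps^2$. Also $\Phi\le HS^{3/2}A/(\sigma\beta^2)$, which is smaller than the last term of \eqref{eq:old} by the factor $H\sqrt S/\sigma$. Finally, $\zeta=1$ forces $S>H/\eps$, and then $H^3SA/\eps\le H^2S^2A$.
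\item \emph{Reachability is unnecessary.} When $\sigma\beta\le\sqrt{S/H}\,\eps$, HySRL discards the source data. In \eqref{eq:new}, only the shifted pairs need to be paid for at rate $1/\eps^2$, even if $\sigma=0$.
\end{itemize}

\paragraph{Markov policies.} The output of HyCVI is deterministic, and its only memory is the clock. It is Markov unless the search fails. To obtain a Markov policy in every case, initialize $L=\max\{\lceil\sqrt m\rceil,H\}$, so that the clock never skips in the learning stage. Appendix~\ref{app:final} shows that Theorem~\ref{thm:upper} then holds with $\Phi$ replaced by
\begin{equation}\label{eq:markov}
SA\cdot\min\Big\{\frac{H^3}{\eps^2},\ \frac{H^2}{\eps}\Big(\frac{S^{1/4}}\beta+H\Big),\ \frac H\sigma\Big(\frac{\sqrt S}{\beta^2}+H\Big)\Big\}.
\end{equation}
This version is also never worse than \eqref{eq:old}.

\paragraph{Pure online RL.} With every pair labelled shifted, HyCVI uses no source data. It then returns a Markov $\eps$-optimal policy after $\tO(H^3SA/\eps^2)$ samples for every $\eps\le1$, with no term quadratic in $S$.

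\begin{remark}[Amount of source data]
We have compared with the theorem of \citet{qu} as stated. Their proof treats the unshifted pairs by using $g_1/n_\src\lesssim\eps^2/H^3$ for a confidence term $g_1\ge S$. That step uses $n_\src\gtrsim SH^3/\eps^2$, which up to logarithmic factors is enough for $\zeta=0$.
\end{remark}

\section{Conclusion}

With enough source data, the minimax sample complexity of HTRL under a separable shift is $\widetilde\Theta(H^3|\B|/\eps^2+\Phi)$. Locating the shift before learning is optimal when every pair is easy to reach. Otherwise the learner should test and learn together, and the cost of the unknown location grows only as $1/\eps$. We leave open whether the term $\zeta H^3SA/\eps$ is needed when source data are scarce, and whether the additional terms in \eqref{eq:markov} are needed for Markov policies.

\appendix

\section{Proof of the Minimax Lower Bound}\label{app:lower}

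\subsection{Hard instances}

We place the perturbations of \citet{paninski} at the leaves of a tree like that of \citet{domingues}. Put $\gamma=6\eps/H\le1$ and $\mu=\sqrt S/\beta^2$, and fix $\alpha\in[\max(4\sigma,\gamma),1]$. Let $n=2^d$ satisfy $S/8<n\le S/4$, so that $n\ge4$. The states are:
\begin{itemize}
\item a start state $s_0$ and an absorbing state $s_\perp$, with $\rho(s_0)=\alpha$ and $\rho(s_\perp)=1-\alpha$;
\item a complete binary \emph{probe tree} with $n$ leaves;
\item an \emph{access tree}, which is a binary tree filled level by level with the remaining $S-2n-1\ge2n-1$ states.
\end{itemize}
At an internal node, action $1$ leads to the left child and all other actions lead to the right child, or to the only child. At $s_0$, action $1$ leads to the root of the probe tree. The other actions lead to the root of the access tree with probability $1/4$ and to $s_\perp$ otherwise.

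The access tree has at least $n$ leaves, and all its leaves are absorbing. We call $n$ of them \emph{outcomes} and index them by $(v,i,z)\in\{\pm1\}\times[n/4]\times\{\pm1\}$. The reward is $1$ at outcomes with $v=1$ and $0$ elsewhere.

A \emph{probe} is a leaf of the probe tree together with an action, so there are $nA$ probes. In the source, each probe leads to a uniformly random outcome. A target replaces this distribution, at some probes, by one of the form
\[
\nu_{\Delta,\omega}(v,i,z)=\frac1n(1+\Delta v)(1+2\beta\omega_iz),\qquad|\Delta|\le1,\quad\omega\in\{\pm1\}^{n/4}.
\]
The $(i,z)$-marginal of $\nu_{\Delta,\omega}$ is at distance $\beta$ from uniform, so the shift is $\beta$-separable. Every state can be reached without playing a probe, with probability at least $\alpha/4\ge\sigma$, at a step no later than $2+\log_2S\le H$. So every such target is $\sigma$-reachable.

Let $H'=H-d-2\ge3H/4$. Starting from $s_0$, playing a probe with distribution $\nu_{\Delta,\omega}$ has expected return $H'(1+\Delta)/2$. An unshifted probe gives $H'/2$. The other actions at $s_0$ give at most $H/4\le H'/2$.

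\subsection{Proof of Theorem~\ref{thm:lower}}

Stop the algorithm after $K$ episodes, with an arbitrary output if it has not finished. Let $\Delta=\gamma/\alpha\le1$.

\paragraph{Reduce to a test at one probe.} Take a set $X$ of probes and a base MDP in which every probe has expected return $H'/2$. Write $\P_0$ for the law of the interaction with the base MDP. An episode plays at most one probe, and only if it starts at $s_0$. Hence some $x\in X$ has a visit count $N_x$ with $\E_0N_x\le\alpha K/|X|$.

Let $\P_\pm$ be the law obtained when the distribution at $x$ is changed to $\nu_{\pm\Delta,\omega}$, where $\omega$ may be random. Let $E$ be the event that the returned policy, started at $s_0$, plays $x$ with probability more than $1/2$. That probability does not depend on the transitions at probes. Under $\P_+$ on $E^c$, and under $\P_-$ on $E$, the policy loses at least $\alpha H'\Delta/4\ge9\eps/8$. So if these targets have at most $b$ shifted pairs, then
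\begin{equation}\label{eq:correct}
\P_+(E^c)+\P_-(E)\le2/3.
\end{equation}

Draw the successive outcomes at $x$ in advance. Suppose $t>0$ is such that the law of the first $\lfloor t\rfloor$ outcomes under each of $\P_\pm$ is within total variation $0.06$ of their law under $\P_0$. The events $E\cap\{N_x\le t\}$ and $E^c\cap\{N_x\le t\}$ are determined by these outcomes and by independent randomness that has the same law in all three cases. Therefore
\[
\P_+(E^c)+\P_-(E)\ge\P_0(N_x\le t)-0.12\ge0.88-\frac{\alpha K}{|X|t}.
\]
Together with \eqref{eq:correct}, this gives
\begin{equation}\label{eq:K}
K\ge|X|t/(5\alpha).
\end{equation}
To verify the condition on $t$ we use $\TV\le\frac12\sqrt{\chi^2}$, by which $1+\chi^2\le e^{0.012}$ suffices.

\paragraph{The cost of learning the shifted pairs.} Take $\alpha=1$ and $|X|=\min(b,nA)\ge b/8$. Fix any $\omega$, and let the base MDP use $\nu_{0,\omega}$ on $X$ and agree with the source elsewhere. The targets then have $\B=X$. For $t=1/(200\gamma^2)$ we have $1+\chi^2=(1+\gamma^2)^{\lfloor t\rfloor}\le e^{0.005}$. By \eqref{eq:K}, $HK=\Omega(H^3b/\eps^2)$.

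\paragraph{The cost of finding them.} Let the base MDP be the source, let $X$ contain all $nA>SA/8$ probes, and draw $\omega$ uniformly. The targets now have $\B=\{x\}$. Take $t=\min(\Delta^{-2},\mu)/200$. With $\omega'$ an independent copy of $\omega$,
\begin{align*}
1+\chi^2&=(1+\Delta^2)^{\lfloor t\rfloor}\,\E\Big(1+\frac{16\beta^2}n\sum_{i=1}^{n/4}\omega_i\omega_i'\Big)^{\lfloor t\rfloor}\\
&\le\exp\Big(t\Delta^2+\frac{32t^2\beta^4}n\Big)\le\exp\Big(\frac1{200}+\frac{256}{200^2}\Big)\le e^{0.012}.
\end{align*}
Here we used $1+z\le e^z$, $\cosh z\le e^{z^2/2}$ and $n>S/8$. By \eqref{eq:K},
\[
K=\Omega\big(SA\min\{\alpha/\gamma^2,\ \mu/\alpha\}\big).
\]
Choose $\alpha=\min\{1,\max(4\sigma,\gamma\sqrt\mu)\}$, which is admissible because $\mu\ge1$. The minimum above equals $1/\gamma^2$ if $\gamma\sqrt\mu\ge1$, equals $\sqrt\mu/\gamma$ if $4\sigma\le\gamma\sqrt\mu<1$, and equals $\mu/(4\sigma)$ otherwise. In each case $HK=\Omega(\Phi)$.

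Using whichever of the two source MDPs gives the larger bound proves the theorem.\qed

\section{Proof of the Upper Bound}\label{app:upper}

\subsection{Preliminaries and notation}

Every $K$ used by HyCVI, and also $n_0$, is polynomial in $S,A,H,1/\eta$ and $\ell$. We choose the constant in $\ell$ so that
\begin{equation}\label{eq:ell}
e^\ell\ge(2SAHKn_0/\delta)^{10}\quad\text{for every such }K.
\end{equation}
In particular, each loop of Algorithm~\ref{alg:main} has at most $\ell$ iterations, so there are at most $2\ell^2$ runs.

Until Section~\ref{app:final} we fix one run as in Lemma~\ref{lem:run}. All values refer to the reward $\tilde r$ and lie in $[0,1]$. The only property of $C_0$ that we use is $\eta\le1/H$. Since the kernel is time-independent and $0\le\tilde r\le1/H$,
\begin{equation}\label{eq:lip}
0\le V_c^\star-V_{c'}^\star\le(c'-c)/H\qquad\text{for }c\le c'.
\end{equation}
Let $W_c^x(s)$ be the largest probability of playing $x$ during steps $c,\dots,H$ when starting from $s$ at step $c$. Let $\mathcal F$ be the nonrandom family of all functions $V_c^\star$ and $W_c^x$ with $c\in[H+1]$.

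The executed rounds involve at most
\[
M\triangleq N_{\rm o}L+bH+\zeta SAH\le\Lambda(b)
\]
cells. Each cell completes at most $\ell$ batches.

\paragraph{The ideal run.} Draw in advance independent i.i.d.\ sequences of next states: one for the working visits of each cell, and one for the holdout of each open or shifted unit. All other randomness is drawn independently, and separately for working and shadow episodes.

The \emph{ideal run} uses the same random variables but plays no shadow episodes. It reads the first $n_y$ holdout entries directly, and it replaces each test by the correct answer. Its cleared pairs therefore lie outside $\B$, and every holdout that it reads is an i.i.d.\ sample from the relevant $p_x$.

\begin{lemma}\label{lem:couple}
With probability at least $1-3SAe^{-\ell}$, no holdout runs short and all tests are correct. In that case the real and ideal runs coincide.
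\end{lemma}
\begin{proof}
The test of a pair reads a fixed set of independent samples, so by Lemma~\ref{lem:test} it errs with probability at most $e^{-\ell}$.

Now fix an open or shifted unit $y$. Let $X$ and $X'$ be $\lambda_y$ times its numbers of working and shadow visits in one round of the real run. Given the earlier rounds, they are i.i.d.\ in $[0,1]$, say with mean $a$. By convexity,
\[
\E e^{0.4X-X'}\le\exp\big((e^{0.4}-1)a-(1-e^{-1})a\big)\le1.
\]
By Ville's inequality, with probability at least $1-e^{-\ell}$ the number of shadow visits is at least $0.4N_y-\ell/\lambda_y$ after every round. This is at least $N_y/4$ once $N_y\ge7\ell/\lambda_y$. A union bound over $SA$ tests and $2SA$ units completes the proof.
\end{proof}

Sections~\ref{app:good} and~\ref{app:key} concern the ideal run.

\paragraph{Deviation scores.} Let $\hat q$ be the empirical distribution of $g$ samples from $p$, and let $f:\mathcal S\to[-1,1]$. Define $\xi(\hat q,f)$ as the least $t\ge0$ for which
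\begin{equation}\label{eq:xi}
|(\hat q-p)f|\le\sqrt{\Var_p(f)\,t/g}+t/g
\quad\text{and}\quad
|\Var_{\hat q}(f)-\Var_p(f)|\le\tfrac12\Var_p(f)+t/g.
\end{equation}
The first inequality implies
\begin{equation}\label{eq:lin}
|(\hat q-p)f|\le a\Var_p(f)+\frac{2\xi(\hat q,f)}{ag}\qquad\text{for all }a\in(0,1].
\end{equation}
For a fixed $f$, Lemma~\ref{lem:xi} gives $\P(\xi>9t)\le6e^{-t}$ and $\E e^{\xi/18}\le7$.

For a completed batch $Z$ at level $c'$, with empirical distribution $\hat q_Z$, put
\[
\Xi_Z=\max_{k,k'}\max\big\{\xi(\hat q_Z,V^k_{c'}),\ \xi(\hat q_Z,V^k_{c'}-V^{k'}_{c'})\big\},
\]
where $k$ and $k'$ range over the executed rounds.

\subsection{Good events}\label{app:good}

Let $F$ be the intersection of the following events. The first three range over all $f\in\mathcal F$ and all backups used in the run.
\begin{itemize}
\item[$F_1$:] $\xi(\hat p_y,f)\le C\ell$. For untracked units, also $\xi(\hat p_y,V)\le CS\ell$ for every $V:\mathcal S\to[0,1]$.
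\item[$F_2$:] In \eqref{eq:U}, $\xi(\hat q,f)\le C\ell$ and $\xi(\hat q,f-u)\le C\ell$.
\item[$F_3$:] In \eqref{eq:U}, $\xi(\hat p_y,u-f)\le C\ell^2/\lambda_y$.
\item[$F_4$:] $\sum_Z\Xi_Z\le108M\ell^2$, where the sum is over all completed batches.
\end{itemize}

\begin{lemma}\label{lem:good}
$\P(F)\ge1-4e^{-\ell}$, with constants that do not depend on $C_1$.
\end{lemma}
\begin{proof}
We show that each event fails with probability at most $e^{-\ell}$.

\emph{Event $F_1$.} The first claim follows from Lemma~\ref{lem:xi} and a union bound over units, holdout sizes and $f$. By \eqref{eq:ell} there are at most $e^\ell$ such choices. For the second claim, take a union bound over the units and the at most $e^{S\ell}$ functions with values in $\{0,1/n_0,\dots,1\}$. Then apply the last part of Lemma~\ref{lem:xi}.

\emph{Event $F_2$.} The reference used with batch $j$ is chosen when batch $j-1$ is completed, before any entry of batch $j$ has been read. So batch $j$ is an i.i.d.\ sample independent of $u$. Apply Lemma~\ref{lem:xi} and a union bound over cells, batch indices and $f$.

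\emph{Event $F_3$.} Fix a tracked unit $y$ and condition on all randomness except its holdout. The ideal run accesses this holdout only through queries $(u,n_y)$, each answered by a rounded number $\theta$. A cell needs a new query only when its reference or $n_y$ changes, and by \eqref{eq:ell} it makes at most $\ell$ queries. So the unit makes at most $\ell/\lambda_y$ queries, each with at most $n_y+1\le e^\ell$ possible answers.

Each query is determined by the previous answers. Hence all queries lie in a set of size at most $\exp(\ell^2/\lambda_y)$ that does not depend on the holdout. Apply Lemma~\ref{lem:xi} and a union bound over this set, over $f$ and over $y$.

\emph{Event $F_4$.} We adapt the argument of \citet{zcld}. Condition on all holdouts, including the source samples. The \emph{profile} of the run records the number of executed rounds and each of the following occurrences, with its round:
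\begin{itemize}
\item a change of label, with the pair and its new label;
\item a change of some $n_y$, with the unit and the new value;
\item the completion of a batch, with the cell and the round $k'$ chosen for its reference.
\end{itemize}
There are at most $3M\ell$ occurrences. Padding the list with blanks, each entry has at most $e^\ell$ possible values. So there are at most $e^{4M\ell^2}$ possible profiles.

Fix a possible profile, without conditioning on it. Following its schedule, \eqref{eq:U}--\eqref{eq:Q} define functions $V_c^k$, and hence scores $\Xi_Z$, for arbitrary values of the batches. The function $V_c^k$ is computed from the holdouts, from batches at levels above $c$, and from functions $V^{k'}_{c'}$ with $c'>c$. By backward induction on $c$, all the functions $V_c^k$ depend only on batches at levels above $c$.

Consequently, the scores at level $c'$ do not depend on batches at lower levels. Given the batches above level $c'$, they are independent, and each satisfies $\E e^{\Xi_Z/18}\le14K^2\le e^\ell$. Integrating out the levels from lowest to highest gives
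\[
\E\exp\Big(\sum_Z\Xi_Z/18\Big)\le e^{M\ell^2}.
\]
By Markov's inequality, the sum of the scores exceeds $108M\ell^2$ with probability at most $e^{-5M\ell^2}$. A union bound over all possible profiles covers the one that occurs.
\end{proof}

\subsection{Key lemmas}\label{app:key}

When the pair $x$ is clear, we write $p=p_x$ and $\Var=\Var_{p_x}$. Consider a ready cell and any $f\in\mathcal F$, and split $u=f+(u-f)$. Apply \eqref{eq:lin} to the two parts, with $a=\kappa\lambda_y$ and $a=\kappa$ respectively. On $F_1\cap F_3$ this gives, including the rounding error,
\begin{equation}\label{eq:theta}
|\theta-pu|\le\kappa\lambda_y\Var(f)+\kappa\Var(u-f)+\frac{C\ell^2}{\lambda_yn_y}.
\end{equation}
We also use the identity
\begin{equation}\label{eq:id}
\theta+\hat q(V-u)-pV=(\theta-pu)+(\hat q-p)(V-u).
\end{equation}

\begin{lemma}[Optimism]\label{lem:opt}
If $C_1$ is large enough, then on $F$ we have $V_c^k\ge V_c^\star$ for all $k$ and $c$. If $L=1$, we also have $V_c^k\ge W_c^{x_0}$ for every pair $x_0$ that is open in round $k$.
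\end{lemma}
\begin{proof}
Each backup $U$ is nondecreasing on $[0,1]^{\mathcal S}$. Indeed, the derivative of \eqref{eq:U} in $V(s)$ is at least $\hat q(s)(1-16\kappa-8\kappa)\ge0$, and that of \eqref{eq:Usrc} is at least $\hat p_y(s)(1-8\kappa)\ge0$.

Next we show that $U(f)\ge pf$ for all $f\in\mathcal F$. This is trivial for a cell that is not ready. For a ready cell, \eqref{eq:lin}, \eqref{eq:theta}, \eqref{eq:id} and $F_2$ give
\[
\theta+\hat q(f-u)-pf\ge-2\kappa\Var(f-u)-\kappa\lambda_y\Var(f)-C\Big(\frac\ell g+\frac{\ell^2}{\lambda_yn_y}\Big).
\]
By \eqref{eq:xi} and $F_2$, the two variance terms in \eqref{eq:U} add at least $2\kappa\Var(f-u)+2\kappa\lambda_y\Var(f)-C\ell/g$. The last term of \eqref{eq:U} covers the remaining deficit. For an untracked unit, $F_1$ gives
\[
(\hat p_y-p)f+4\kappa\eta\Var_{\hat p_y}(f)\ge-C\ell/(\eta n_0)\ge-C\eta/H,
\]
and the last term of \eqref{eq:Usrc} covers this.

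Now use backward induction on $c$. By monotonicity, $U(V^k_{c^+})\ge U(V^\star_{c^+})\ge pV^\star_{c^+}$. By \eqref{eq:lip}, $V^\star_{c^+}\ge V^\star_{c+1}-\ind{x\text{ open}}/L$. Hence $Q_c^k(x)\ge\tilde r(x)+pV^\star_{c+1}$, and the first claim follows by maximizing over actions.

For the second claim, let $L=1$. An open pair has $c^+=H+1$ and $U(0)\ge0$, so $Q_c^k(x)=1$. Any other pair differs from $x_0$, and by induction it has $Q_c^k(x)\ge pW_{c+1}^{x_0}$. The Bellman equation for $W^{x_0}$ now gives $V_c^k\ge W_c^{x_0}$.
\end{proof}

Consider an active working step of round $k$, with state $s$, clock $c$ and pair $x$. Define its \emph{surplus} $\psi$, and the gap functions $D_c^k$, by
\[
\psi=\big(V_c^k(s)-\tilde r(x)-p_xV^k_{c^+}\big)_+\in[0,1],\qquad D_c^k=(V_c^k-V_c^\star)_+.
\]
Attach to the step the variances $v_V=\Var(V^k_{c^+})$ and $v_D=\Var(D^k_{c^+})$. If it visits a ready cell whose reference $u$ comes from round $k'$, put $v_u=\Var(D^{k'}_{c^+})$. Otherwise put $v_u=0$. Below, a sum without an index runs over all active working steps of the run.

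\begin{lemma}[Surplus bound]\label{lem:surplus}
On $F$, every such step satisfies
\[
\psi\le16\kappa v_D+15\kappa v_u+8\kappa\eta v_V+w,
\]
with remainders $w\ge0$ such that $\sum w\le C(K\eta+\ell^3\Lambda(b))$.
\end{lemma}
\begin{proof}
Write $V=V^k_{c^+}$ and $V^\star=V^\star_{c^+}$. By \eqref{eq:Q},
\[
\psi\le\ind{x\text{ open}}/L+(U(V)-pV)_+.
\]
By Lemma~\ref{lem:opt}, $v_D=\Var(V-V^\star)$, and at a ready cell $v_u=\Var(u-V^\star)$. Therefore
\begin{equation}\label{eq:tri}
\Var(V^\star)\le2v_V+2v_D,\qquad\Var(V-u)\le2v_D+2v_u.
\end{equation}

\emph{Ready cells.} Let $Z$ be the batch in use. Combine \eqref{eq:id}, inequality \eqref{eq:theta} with $f=V^\star$, and \eqref{eq:xi}--\eqref{eq:lin} with the score $\Xi_Z$. This gives
\begin{align*}
U(V)-pV\le{}&\kappa\lambda_y\Var(V^\star)+\kappa v_u+7\kappa\Var(V-u)+6\kappa\lambda_yv_V\\
&+C\Big(\frac{\ell+\Xi_Z}g+\frac{\ell^2}{\lambda_yn_y}\Big).
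\end{align*}
By \eqref{eq:tri}, the first line is at most $16\kappa v_D+15\kappa v_u+8\kappa\lambda_yv_V$. For an open unit $8\kappa\lambda_yv_V\le1/L$, and for the others $\lambda_y=\eta$. So we may take
\[
w=\frac{2\cdot\ind{x\text{ open}}}L+C\Big(\frac{\ell+\Xi_Z}g+\frac{\ell^2}{\lambda_yn_y}\Big).
\]

\emph{Untracked units.} Here $\zeta=0$. Splitting $V=V^\star+D^k_{c^+}$ and using $F_1$, we get
\[
U(V)-pV\le\kappa\eta\Var(V^\star)+\kappa v_D+6\kappa\eta v_V+C\Big(\frac\ell{\eta n_0}+\frac{S\ell}{n_0}+\frac\eta H\Big).
\]
By \eqref{eq:tri} and the choice of $n_0$, we may take $w=C\eta/H$.

\emph{Cells that are not ready.} Take $w=1$.

\emph{Summing the remainders.} There are five contributions.
\begin{itemize}
\item An open unit is relabelled once $N_y\ge\max(8m,7\ell L)$, and it gains at most $L$ visits per round. So it has at most $8m+8\ell L$ visits. The terms $2/L$ total at most $CN_{\rm o}(m/L+\ell)$.
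\item A visit to a cell that is not ready is among the first three visits to that cell, or occurs while $n_y=0$. There are at most $3M+8\ell(N_{\rm o}L+b/\eta)$ such visits.
\item A batch of size $g$ is used for at most $2g$ visits. By $F_4$, the terms $(\ell+\Xi_Z)/g$ total at most $CM\ell^2$.
\item Consider the $i$th visit to an open or shifted unit, at a time when $n_y>0$. At the start of that round $N_y\ge i-1/\lambda_y$ and $N_y\ge1/\lambda_y$, so $n_y\ge N_y/8\ge i/16$. The terms $\ell^2/(\lambda_yn_y)$ therefore total at most $C\ell^3/\lambda_y$ for this unit, and at most $C\ell^3(N_{\rm o}L+b/\eta)$ for all such units.
\item For a tracked cleared unit, $\ell^2/(\lambda_yn_y)\le\eta/H$. These terms and the remainders of untracked units total at most $CK\eta$.
\end{itemize}
Since $M\le\Lambda(b)$, the claim follows.
\end{proof}

\begin{lemma}[Total surplus]\label{lem:total}
$\E\sum_k\big(V_1^k(\rho)-V^{\pi^k}(\rho)\big)_+\le\Gamma(b)$, where the sum is over the executed rounds.
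\end{lemma}
\begin{proof}
Given the holdouts and the earlier rounds, the working episode of round $k$ is an episode of $\pi^k$ in the target. Telescoping $V^k$ along its active steps shows that $V_1^k(\rho)$ is at most the conditional expectation of the sum of $\tilde r+\psi$ over these steps. Rewards at inactive steps are nonnegative, and $\psi\ge0$. So it suffices to show that $\Psi\triangleq\E\sum\psi\le\Gamma(b)$.

\emph{Bound the variances by the surplus.} Let $f_c:\mathcal S\to[0,1]$ be functions fixed before the episode, with $f_{H+1}=0$. Suppose each active step satisfies $f_c(s)\le p_xf_{c^+}+a$ for some $a\ge0$, which may depend on the step. Then $f_c(s)^2-(p_xf_{c^+})^2\le2a$, and so
\[
\Var(f_{c^+})\le p_xf_{c^+}^2-f_c(s)^2+2a.
\]
In expectation, the first two terms on the right telescope over the episode to a nonpositive number.

This applies to $f=V^k$ with $a=\tilde r(x)+\psi$. It also applies to $f=D^k$ with $a=\psi$, because \eqref{eq:lip} gives $V_c^\star(s)\ge\tilde r(x)+p_xV^\star_{c^+}$. Summing over rounds,
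\begin{equation}\label{eq:var}
\E\sum v_V\le2K+2\Psi,\qquad\E\sum v_D\le2\Psi.
\end{equation}

\emph{Charge each reference to its batch.} The reference of batch $j$ comes from a uniformly chosen visit of that batch. The value of $v_u$ that it produces is the value of $v_D$ at that visit. Given the history up to the completion of the batch, its expectation is therefore $2^{-j}$ times the sum of $v_D$ over the batch. The reference is used only at visits of batch $j+2$, of which there are at most $2^{j+2}$. Hence
\begin{equation}\label{eq:charge}
\E\sum v_u\le4\,\E\sum v_D\le8\Psi.
\end{equation}

\emph{Solve for $\Psi$.} The complement of $F$ contributes at most $4KHe^{-\ell}\le1$ to $\Psi$. Lemma~\ref{lem:surplus}, \eqref{eq:var} and \eqref{eq:charge} give
\[
\Psi\le(32+120+16)\kappa\Psi+C(K\eta+\ell^3\Lambda(b)).
\]
Since $168\kappa<1/2$ and $\Psi$ is finite, the lemma holds with an absolute constant $C_2$.
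\end{proof}

\subsection{Proof of Lemma~\ref{lem:run}}

Part (i) is Lemma~\ref{lem:couple}. By Lemmas~\ref{lem:couple} and~\ref{lem:good}, with probability at least $3/4$ the real run equals the ideal run and $F$ holds. Call this event $G$.

For (ii), draw the output index $k\in[K]$ in advance. In the ideal run, let $Y=(V_1^k(\rho)-V^{\pi^k}(\rho))_+$ if round $k$ is executed, and $Y=0$ otherwise. Lemma~\ref{lem:total} gives $\E Y\le\Gamma(b)/K$, so $\P(Y>4\Gamma(b)/K)\le1/4$. On $G$, Lemma~\ref{lem:opt} shows that any returned policy is $Y$-optimal. This proves (ii).

For (iii), an ideal search run labels at most $|\B|$ pairs as shifted. It is therefore identical to the ideal run with cap $b=|\B|$, and it never aborts. We use $F$ and Lemma~\ref{lem:total} for that cap. If $G$ holds and some pair $x_0$ is still open at the end, Lemma~\ref{lem:opt} gives $V_1^k(\rho)\ge W_1^{x_0}(\rho)\ge\sigma$ in all $K$ rounds. Since $\tilde r=0$, Lemma~\ref{lem:total} and Markov's inequality bound the probability of this by $\Gamma(|\B|)/(\sigma K)$. This use of optimism to reach unknown pairs goes back to R-max \citep{rmax}.\qed

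\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:final}

\paragraph{Source data.} The source is used only if $m\le\eta^{-2}$. The algorithm then needs $2\ell^2(n_0+C(\ell S+m))$ samples per pair. This is $\tO(H^3/\eps^2+S)$ for $\zeta=1$ and $\tO(H^3/\eps^2+H^2S/\eps)$ for $\zeta=0$. If $S\le H/\eps$, then $S\le1/\eta$, so the two choices of $n_0$ agree and $\zeta=0$.

\paragraph{Optimality guarantee.} Each run uses fresh source data and fresh episodes, so Lemma~\ref{lem:run} applies conditionally on the earlier runs. By part (i), with probability at least $1-6\ell^2SAe^{-\ell}$ no holdout runs short and all tests in all runs are correct.

In the learning stage, $4\Gamma(b)/K\le8C_2\eta$. By part (ii), for each $b$ the probability that all $\ell$ runs return policies that are not $8C_2\eta$-optimal for $r/H$ is at most $2^{-\ell}$. By Hoeffding's inequality, the selection stage estimates all $\ell$ values for $r/H$ to within $\eta$, except with probability $2\ell e^{-2\ell}$. Outside these events, the output is $(8C_2+2)\eta H$-optimal for $r$. We take $C_0=8C_2+2$, which makes it $\eps$-optimal.

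It remains to count episodes. Put
\[
R=|\B|/\eta^2+\zeta SAH/\eta.
\]
Selection takes $\tO(1/\eta^2)=\tO(R)$ episodes, because $|\B|\ge1$.

\paragraph{Case 1: $\lceil\sqrt m\rceil>1/\eta$.} All pairs are labelled shifted, and the learning stage stops at some $b\le2SA$. It takes $\tO(SA/\eta^2)$ episodes. In this case $\eta^{-2}\le2\sqrt m/\eta$ and $\eta^{-2}\le4m\le4m/\sigma$. So the number of samples is $\tO(\Phi)$.

\paragraph{Case 2: $L=\lceil\sqrt m\rceil\le1/\eta$.} Only pairs in $\B$ are labelled shifted, so the learning stage stops at some $b\le2|\B|$. Since $m/L\le L$, it takes $\tO(R+N_{\rm o}L/\eta)$ episodes. Here $N_{\rm o}=0$ if the search succeeds and $N_{\rm o}=SA$ otherwise. The search takes at most $4\ell SAL/\eta$ episodes. In all events, then, the total is
\begin{equation}\label{eq:first}
\tO(R+SAL/\eta).
\end{equation}

For $\sigma>0$ we prove a second bound. Define
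\[
K^\dagger=\frac{8C_2\ell^3}\sigma\Big(\frac{|\B|}\eta+SA(1+m)+\zeta SAH\Big).
\]
There are three possibilities.
\begin{itemize}
\item If $\sigma<8C_2\eta$, then $SAL/\eta\le8C_2SAL/\sigma$, and we substitute this in \eqref{eq:first}.
\item If $\sigma\ge8C_2\eta$ and $2K^\dagger>SAL/\eta$, then \eqref{eq:first} is $\tO(R+K^\dagger)$.
\item If $\sigma\ge8C_2\eta$ and $2K^\dagger\le SAL/\eta$, the search schedule contains some $K\in[K^\dagger,2K^\dagger)$. For this $K$ we have $\Gamma(|\B|)/(\sigma K)\le1/4$. By Lemma~\ref{lem:run}(iii), the search succeeds by then, except with probability $2^{-\ell}$. Then $N_{\rm o}=0$, and the total is again $\tO(R+K^\dagger)$.
\end{itemize}
When $\sigma\ge8C_2\eta$ we have $K^\dagger=\tO(R+SAm/\sigma)$. So the number of episodes is
\begin{equation}\label{eq:final}
\tO\Big(R+SA\min\Big\{\frac L\eta,\ \frac{m+L}\sigma\Big\}\Big).
\end{equation}
Now use $L\le m$, $L\le1/\eta$, $L=\tO(S^{1/4}/\beta)$ and $m=\tO(\sqrt S/\beta^2)$. Multiplying \eqref{eq:final} by $H$ gives \eqref{eq:new}.

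The failure probabilities sum to at most $6\ell^2SAe^{-\ell}+(\ell+1)2^{-\ell}+2\ell e^{-2\ell}$, which is at most $\delta$ by \eqref{eq:ell}. This proves the theorem.

\paragraph{The Markov variant.} Since $H\le1/\eta$, initializing $L=\max\{\lceil\sqrt m\rceil,H\}$ does not change which case applies. In Case 1 no pair is open, so the output is Markov. In Case 2, the derivation of \eqref{eq:final} used only $\sqrt m\le L\le1/\eta$, and substituting the new $L$ gives \eqref{eq:markov}. The output is Markov because $\lceil H/L\rceil=1$.\qed

\section{Auxiliary Lemmas}

\begin{lemma}[Closeness testing]\label{lem:test}
There is a test that takes $m=\lceil C\ell\sqrt S/\beta^2\rceil$ samples from $p$ and $C(\ell S+m)$ samples from $q$, both distributions on $S$ points, and distinguishes $p=q$ from $\TV(p,q)\ge\beta$ with error probability at most $e^{-\ell}$.
\end{lemma}
\begin{proof}
Proposition 2.11 of \citet{dk} (arXiv numbering) gives a test that distinguishes $p=q$ from $\|p-q\|_1>\beta$ with probability at least $2/3$. It uses $m_1$ samples from $q$, and a further $O(\max\{S/(\sqrt{m_1}\beta^2),\sqrt S/\beta^2\})$ samples from each of $p$ and $q$. Take $m_1=S$ and a majority vote over $O(\ell)$ independent repetitions.
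\end{proof}

\begin{lemma}[Deviation scores]\label{lem:xi}
Let $\hat q$ be the empirical distribution of $g$ i.i.d.\ samples from $p$, and fix $f:\mathcal S\to[-1,1]$. Then $\P(\xi(\hat q,f)>9t)\le6e^{-t}$ for all $t\ge0$, and $\E e^{\xi(\hat q,f)/18}\le7$. Moreover, if $f':\mathcal S\to[-1,1]$ satisfies $\|f-f'\|_\infty\le1/g$, then $\xi(\hat q,f)\le2\xi(\hat q,f')+5$.
\end{lemma}
\begin{proof}
Let $v=\Var_p(f)$. The function $(f-pf)^2$ takes values in $[0,4]$, has mean $v$, and has variance at most $4v$. We apply Bernstein's inequality twice and Hoeffding's inequality once. With probability at least $1-6e^{-t}$,
\begin{align*}
|(\hat q-p)f|&\le\sqrt{2vt/g}+4t/(3g),\\
|\hat q(f-pf)^2-v|&\le\sqrt{8vt/g}+8t/(3g)\le v/2+7t/g,\\
((\hat q-p)f)^2&\le2t/g.
\end{align*}
Since $\Var_{\hat q}(f)=\hat q(f-pf)^2-((\hat q-p)f)^2$, these inequalities give $\xi\le9t$. Integrating the tail bound,
\[
\E e^{\xi/18}\le1+\int_0^\infty3e^{-t/2}\,dt=7.
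\]

For the last claim, let $t=\xi(\hat q,f')$. Under any distribution, replacing $f'$ by $f$ changes the mean and the standard deviation by at most $1/g$, and the variance by at most $2/g$. Hence
\[
|(\hat q-p)f|\le\sqrt{vt/g}+(\sqrt t+t+2)/g,\qquad|\Var_{\hat q}(f)-v|\le v/2+(t+5)/g.
\]
Both inequalities in \eqref{eq:xi} therefore hold with $2t+5$ in place of $t$.
\end{proof}

\end{document}
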